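# Byzantine-Resilient Vector Consensus with Scalar Weights: Dimension-Free Robustness and Near-Optimal Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what resilient vector consensus can achieve when each agent gives every neighbor one scalar weight, computed from observed behavior. The network is synchronous and undirected, and each honest agent has at most $f$ Byzantine neighbors. We construct such a rule that reaches exact consensus at a linear rate on every $(2f+1)$-robust network, in every dimension $d$. The best robustness condition known to us for scalar weights was $(d+1)f+1$. The states leave the bounding box of the honest inputs by at most $1+\varepsilon$ times their initial diameter, in the maximum norm. The rule exchanges only states. It uses $f$, a bound on the network size, an adjustable self-weight and exact real arithmetic. Conversely, for every $r\ge 2f+1$, some $r$-robust network forces every scalar-weight rule that reaches consensus to drift by at least $1-2\lfloor (r-1)/f\rfloor/d$ diameters. The infimum of the dimension-free drift constants is therefore exactly one, however robust the network is.

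## I. Introduction

Networked agents often have to agree on a vector, such as a position, a belief or a model, although some neighbors may lie. A common defense gives each neighbor one scalar weight and moves to the weighted average of the received vectors. Such an update is cheap. It also preserves every convex constraint satisfied by the accepted messages, which coordinate-wise filtering does not.

For scalar states, trimming extreme values [2] solves the problem on $(2f+1)$-robust graphs, and tight graph conditions are known [3], [4]. Trimming a fixed fraction of the neighbors avoids the parameter $f$ [5], [6]. For vectors, safe-point methods keep the states in the honest convex hull [7]–[10]. They use scalar weights, and the guarantee of [10] requires $((d+1)f+1)$-robustness. Filtering by distance to an auxiliary point confines the states on $(2f+1)$-robust graphs, but the accompanying consensus guarantee requires $((2d+1)f+1)$-robustness [11]. Dimension-free guarantees exist when the honest subgraph has large algebraic connectivity [12], and for fully connected systems under relaxed validity [13]. Robustness implies neither condition.

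Huang, Liu and Shi [1] proposed to remove the dependence on $d$ by computing the weights from behavioral history. Their algorithm, A-RepC, leaves three issues open.

1. **Exact agreement.** The general theorem of [1] assumes bounded Byzantine messages and gives only a neighborhood of consensus.
2. **Network requirements.** It does not establish whether scalar weights can succeed on the graphs that suffice in dimension one.
3. **Drift.** The displacement of the consensus value is measured in experiments, but is not bounded in terms of the initial disagreement.

We address these issues with three contributions.

1. **Dimension-free resilience.** Theorem 1 gives a history-dependent scalar-weight rule with exact linear convergence under the scalar graph condition. Byzantine messages may be unbounded, and the drift is at most $1+\varepsilon$ initial diameters. The nodes need their fault budgets, a size bound and exact arithmetic. Without the size bound, consensus still holds with drift $O(\log^2 n)$ diameters on $n$ nodes.
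2. **A matching drift lower bound.** Theorem 2 shows that robustness $r=o(df)$ cannot reduce the worst-case drift below $1-o(1)$ diameters. This holds even with auxiliary messages, known topology and weights on past vectors. For that larger class of rules, the bound is tight to within $2/d$.
3. **Limits of the majority assumption.** Suppose a topology-oblivious rule exchanges only states and preserves unanimity under the local honest majority of [1]. Then three Byzantine neighbors per node prevent consensus on every undirected graph (Corollary 3).

The algorithm borrows several ideas: an auxiliary center from [11], one-coordinate-at-a-time agreement from [7], amortized midpoints from [14], and communication through movement from [15]. The new step is to steer all states to a common point using convex combinations of untrusted vectors.

Section II states the model and Section III the algorithm. Section IV proves convergence, Section V establishes the limits, and Section VI concludes.

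## II. Preliminaries and Problem Formulation

### A. Notation

Throughout, $\|\cdot\|$ and $\operatorname{dist}$ refer to the maximum norm on $\mathbb R^d$. The $k$-th entry of $x$ is $(x)_k$, and $\mathbf 1_I$ is the indicator vector of $I\subseteq[d]=\{1,\dots,d\}$. A box is a product of closed intervals.

### B. Consensus with Scalar Weights

The network is an undirected graph with $n\le N$ nodes, divided into honest nodes $\mathcal H$ and Byzantine nodes $\mathcal B$. It is *$r$-robust* if, of any two disjoint nonempty node sets, one contains a node with at least $r$ neighbors outside that set [3].

In round $t$, node $i$ receives $x^{(t)}_{j\to i}$ from each neighbor $j\in\mathcal N_i$. For honest $j$ this is the state $x_j^{(t)}$. A *scalar-weight rule* sets

$$x_i^{(t+1)}=x_i^{(t)}+\sum_{j\in\mathcal N_i}p_{ij}^{(t)}\big(x_{j\to i}^{(t)}-x_i^{(t)}\big),\qquad p_{ij}^{(t)}\ge0,\quad\sum_jp_{ij}^{(t)}\le1. \tag{1}$$

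The weights are deterministic functions of what node $i$ has observed. A-RepC has this form with a constant weight sum, whereas we let the sum vary.

An *extended* scalar-weight rule may also know the graph and exchange arbitrary auxiliary messages. It may move to any convex combination of the state vectors that the node has held or received so far.

Let $\Delta^{(t)}=\max_{i,j\in\mathcal H}\|x_i^{(t)}-x_j^{(t)}\|$, and let $X^{(t)}$ be the smallest box containing the honest states. *Consensus* means $\Delta^{(t)}\to0$. The *drift* is

$$\limsup_{t\to\infty}\ \max_{i\in\mathcal H}\operatorname{dist}\big(x_i^{(t)},X^{(0)}\big).$$

### C. Attacker Model

Byzantine nodes may collude and send arbitrary, different messages to different neighbors. Each node has an integer budget $f_i\ge0$. It may be a common bound $f$ or a function of the degree, as in [6].

**Assumption 1.** Every honest node $i$ has at most $f_i$ Byzantine neighbors.

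Call a nonempty set $S\subseteq\mathcal H$ *closed* if each $i\in S$ has at most $f_i$ neighbors in $\mathcal H\setminus S$.

**Assumption 2.** Any two closed sets intersect.

This is the usual scalar condition [3], [4], with individual budgets. It makes the honest subgraph connected, because its components are closed. If $f_i=f$ and Assumption 1 holds, members of a closed set have at most $2f$ neighbors outside it. So $(2f+1)$-robustness implies Assumption 2.

## III. Proposed Algorithm

The algorithm runs in epochs. In each epoch, the nodes approximately agree on a cube and move into it. They then approximately agree on one coordinate at a time and move onto the corresponding hyperplane, while keeping the earlier constraints.

Fix $\varepsilon\in(0,1]$ and put

$$\kappa=\frac{\varepsilon}{10},\qquad\delta=\frac{\kappa^2}{8(d+1)(N+1)},\qquad K=\Big\lceil\log_2\frac1\delta\Big\rceil. \tag{2}$$

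> **Algorithm 1: Successive pinning (one epoch at node $i$)**
>
> *Stage 0.*
> 1. Let $a_i$ be the current state.
> 2. Set $(c_i)_k\leftarrow\mathrm{Agree}((a_i)_k)$ for $k=1,\dots,d$, and then $\rho_i\leftarrow\mathrm{Agree}(\|a_i-c_i\|)$.
> 3. Define the loss $\phi_i^0(x)=\max\{0,\|x-c_i\|-\rho_i\}$ and run $\mathrm{Pull}(\phi_i^0)$.
>
> *Stage $k=1,\dots,d$.*
>
> 4. Set $m_{ik}\leftarrow\mathrm{Agree}((x_i)_k)$, using the current state.
> 5. Define $\phi_i^k(x)=\max\{\phi_i^{k-1}(x),\ \kappa|(x)_k-m_{ik}|\}$ and run $\mathrm{Pull}(\phi_i^k)$.

**Pull.** This procedure lasts $N$ rounds. In each round, node $i$ moves to a point of least loss on the segments joining its state to the received vectors. It stays if its own state is such a point, and otherwise breaks ties by a fixed rule.

**Agree.** Starting from its argument $z_i$, node $i$ performs $K$ passes and returns the final $z_i$. A pass sets $u_i=l_i=z_i$ and repeats the following step $N$ times:

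- Send $u_i$ and then $l_i$ to all neighbors.
- Raise $u_i$ to the $(f_i+1)$-th largest received $u$-value, if that value exists and is larger.
- Lower $l_i$ to the $(f_i+1)$-th smallest received $l$-value, if that value exists and is smaller.

The pass ends with $z_i\leftarrow(u_i+l_i)/2$.

**Sending numbers through behavior.** Agree uses auxiliary numbers, which (1) does not provide. We convey them by small movements.

Line 2 is one *exchange*, and so is each execution of line 4. An exchange consists of $T$ slots, with one number sent per slot. Each slot has a *default*, determined by the sender's state $a$ at the start of the exchange. The default is $(a)_k$ in a call concerning coordinate $k$, and $0$ in the call for $\rho_i$.

A slot occupies two rounds. The *checkpoints* of an exchange starting at $t_0$ are the times $t_0,t_0+2,\dots,t_0+2T$. At the start of each slot, node $i$ computes

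$$L_{ij}=\max\big\{\|x^{(t)}_{j\to i}-x_i^{(t)}\|:\ t\text{ is a checkpoint of this exchange so far}\big\}.$$

Let $\sigma_i$ be the $(f_i+1)$-th largest $L_{ij}$, or $0$ if there is none. If $\sigma_i=0$, the node stays still during the slot. Otherwise, let $\mu_i$ be its smallest nonzero distance to a current message, and put

$$\ell_i=\min\Big\{\frac{\mu_i}{6},\frac{\delta\sigma_i}{4T}\Big\},\qquad\psi(z)=\frac12+\frac{z}{2(1+|z|)}.$$

The map $\psi$ is a bijection from $\mathbb R$ to $(0,1)$. To send $z$, the node moves a distance $\ell_i$ in the first round and $\ell_i\psi(z)$ in the second. Each move is toward the first neighbor whose current message is at least that far away.

A receiver measures the two successive displacements $\ell,\ell'$ of a neighbor's messages. If $0<\ell'<\ell$, it reads $\psi^{-1}(\ell'/\ell)$. Otherwise it reads the default of the message that this neighbor sent at $t_0$. The reading is available at the next checkpoint, before the update of that round.

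## IV. Analysis

We first analyze Agree and show that the movements implement it. We then bound the excursion and the contraction in one epoch.

**Lemma 1.** Under Assumption 1, all honest values in Agree stay in the range of the honest arguments. Suppose also that Assumption 2 holds and $n\le N$. Then:

(a) At the end of a pass, let $\bar u=\min_{i\in\mathcal H}u_i$ and $\bar l=\max_{i\in\mathcal H}l_i$. Some closed set began the pass with all values at most $\bar u$, and some closed set began it with all values at least $\bar l$. Moreover, $\bar l\le\bar u$.

(b) The range of the honest outputs is at most $\delta$ times as long as the range of the honest arguments.

*Proof.* Among any $f_i+1$ received values, one is honest. So $u_i$ is never raised above the largest honest value, and $l_i$ is never lowered below the smallest.

Let $S_\tau$ be the set of honest nodes with $u_i\le\bar u$ after $\tau$ steps of the pass. The sets $S_0\supseteq\dots\supseteq S_N$ are nonempty and have at most $N$ elements, so $S_\tau=S_{\tau+1}$ for some $\tau$. This set is closed, since a member with $f_i+1$ honest neighbors outside it would have left. Its members have $z_i\le\bar u$. The argument for $\bar l$ is symmetric.

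The two closed sets share a node, whose starting value $z^*$ satisfies $\bar l\le z^*\le\bar u$. This proves (a). If the pass began with range $[z_-,z_+]$, then $z_-\le l_i\le z^*\le u_i\le z_+$ for every honest $i$. All new values therefore lie in $[(z_-+z^*)/2,(z^*+z_+)/2]$. Each pass halves the range, which proves (b). ∎

**Lemma 2.** Suppose Assumption 1 holds and an exchange starts with honest diameter $D$. Then every prescribed move is possible and has the form (1). Each honest node travels at most $\delta D$ during the exchange, and its honest neighbors read its numbers correctly.

*Proof.* We maintain two invariants over the slots:

(i) Honest neighbors whose states differ at a checkpoint also differ at all later checkpoints.

(ii) An honest node travels at most $\delta D/T$ per slot.

Consider a slot with $\sigma_i>0$. Some honest neighbor $j$ has $L_{ij}\ge\sigma_i$. By (ii), $\sigma_i\le D+2\delta D\le2D$. By (i), the current states of $i$ and $j$ differ, so $\mu_i$ is defined.

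Take any two honest neighbors at distance $g>0$ at the start of the slot. Each of their moves has length at most $g/6$. Their distance is thus at least $2g/3$ after one round and at least $g/3$ after two. This preserves (i), and shows that $j$ is far enough from $i$ for both moves. The two moves have total length less than $2\ell_i\le\delta D/T$, which preserves (ii).

If $\sigma_i>0$, the ratio of the two lengths identifies the number sent. Suppose instead that $\sigma_i=0$. Since $\sigma_i$ never decreases within an exchange, node $i$ has remained at its starting state $a$. All but at most $f_i$ neighbors have sent $a$ at every checkpoint so far. For each of these neighbors, the two displacements in every past slot were equal, so $i$ read the default of $a$.

The remaining neighbors are too few to change $u_i$ or $l_i$. Each coordinate call has therefore kept the value $(a)_k$. In line 2 this gives $c_i=a$, so the call for $\rho_i$ starts and stays at $0$. The number that $i$ has to send is thus its default. This is what its neighbors read when it stays still. ∎

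Whatever is read from a Byzantine neighbor is a possible Byzantine message in Agree. Lemma 1 therefore applies to the exchanges.

In the next two lemmas, $X$ and $\Delta$ are the honest box and diameter at the start of an epoch, and $\xi=4\delta\Delta$. By (2),

$$(d+1)(N+1)\,\xi=\kappa^2\Delta/2. \tag{3}$$

Every loss $\phi_i^k$ is convex and 1-Lipschitz.

**Lemma 3.** Under Assumption 1, every honest state stays within $(1+5\kappa)\Delta$ of $X$ during the epoch. In particular, the honest diameter stays at most $4\Delta$. This holds even if $n>N$.

*Proof.* Lemma 1 gives $c_i\in X$ and $0\le\rho_i\le\Delta$. Put $\Phi_i^k=\rho_i+\phi_i^k$, so that

$$\Phi_i^k(x)\ge\|x-c_i\|\ge\operatorname{dist}(x,X).$$

Let $b_k=\Delta+4\kappa\Delta+(k+1)\xi$. By (3), $b_k\le(1+5\kappa)\Delta\le3\Delta/2$. We show that $\Phi_i^k(x_i)\le b_k$ throughout stage $k$.

At the start of stage 0 we have $\Phi_i^0(a_i)\le\Delta$. The exchange adds at most $\delta\Delta$, and Pull never increases a node's loss.

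At the start of stage $k\ge1$, all honest states are within $3\Delta/2$ of $X$. Their diameter is thus at most $4\Delta$. Since $m_{ik}$ lies in the range of their $k$-th coordinates, the starting state satisfies

$$\rho_i+\kappa|(x_i)_k-m_{ik}|\le\Delta+4\kappa\Delta\le b_{k-1}.$$

Hence $\Phi_i^k(x_i)\le b_{k-1}$ at that time. The exchange adds at most $\xi$ by Lemma 2, and Pull adds nothing. ∎

**Lemma 4.** Under Assumptions 1 and 2, with $n\le N$, the epoch ends with honest diameter at most $2\kappa\Delta$.

*Proof.* Lemma 3 settles the case $\Delta=0$, so we may assume $|\mathcal H|\ge2$. For honest $i,j$, Lemmas 1 and 3 give $\|c_i-c_j\|\le\delta\Delta$, $|\rho_i-\rho_j|\le\delta\Delta$ and $|m_{ik}-m_{jk}|\le\xi$. Consequently,

$$|\phi_i^k(x)-\phi_j^k(x)|\le\xi\quad\text{for all }x\text{ and }k. \tag{4}$$

In Pull, a node can always keep its state or copy an honest neighbor. Suppose one honest node has loss at most $e$ after the first round. By (4) and connectivity, all honest nodes then end with loss at most $e+(N-1)\xi$. Byzantine messages only add candidates to the minimization, so they cannot spoil this bound.

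We claim that stage $k$ ends with $\phi_i^k(x_i)\le e_k:=(k+1)(N+1)\xi$ for every honest $i$.

For $k=0$, take the honest node minimizing $\|a_i-c_i\|$. Its radius $\rho_i$ is at least this minimum, so its loss after the exchange is at most $\delta\Delta$. The claim follows.

For $k\ge1$, let $m$ be any one of the honest outputs $m_{ik}$. It lies in the range of the honest $k$-th coordinates at the start of the stage. By connectivity, there are honest neighbors $i,j$ whose segment at that time contains a point $y$ with $(y)_k=m$. Convexity and (4) give $\phi_i^{k-1}(y)\le e_{k-1}+\xi$. Also $\kappa|m-m_{ik}|\le\xi$. Hence $\phi_i^k(y)\le e_{k-1}+\xi$.

The exchange moves both endpoints by at most $\xi$. So node $i$ attains loss at most $e_{k-1}+2\xi$ in the first round of Pull. All honest nodes then end with loss at most $e_{k-1}+(N+1)\xi=e_k$.

By (3), the final states satisfy $|(x_i)_k-m_{ik}|\le e_d/\kappa=\kappa\Delta/2$ for every $k$. Their diameter is at most $\kappa\Delta+\xi\le2\kappa\Delta$. ∎

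**Theorem 1.** Suppose Assumptions 1 and 2 hold, $n\le N$, and $\varepsilon\in(0,1]$. Repeating Algorithm 1 in exact arithmetic is a scalar-weight rule under which the honest states converge to a common point. For all $t$ and all $i\in\mathcal H$,

$$\Delta^{(t)}\le4\,(\varepsilon/5)^{\lfloor t/T_e\rfloor}\Delta^{(0)},\qquad\operatorname{dist}\big(x_i^{(t)},X^{(0)}\big)\le(1+\varepsilon)\Delta^{(0)},$$

where $T_e=O(dN\log(dN/\varepsilon))$. In particular, this holds in every dimension on every $(2f+1)$-robust graph with at most $f$ Byzantine neighbors per honest node.

*Proof.* Pull has the form (1), and so do the exchanges by Lemma 2. An epoch takes $T_e=4(2d+1)KN+(d+1)N$ rounds.

By Lemma 4, epoch $q=0,1,\dots$ starts with diameter $\Delta_q\le(2\kappa)^q\Delta^{(0)}$. Lemma 3 then gives the first bound. During epoch $q$, all honest states lie in one box of diameter at most $4\Delta_q$. These diameters are summable, so the states converge.

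Epoch $q$ extends the honest box by at most $(1+5\kappa)\Delta_q$ in each direction. The total extension is at most

$$\frac{1+5\kappa}{1-2\kappa}\,\Delta^{(0)}=\frac{1+\varepsilon/2}{1-\varepsilon/5}\,\Delta^{(0)}\le(1+\varepsilon)\Delta^{(0)}.\qquad∎$$

**Corollary 1.** Under Assumptions 1 and 2, a scalar-weight rule that knows no bound on $n\ge2$ reaches consensus with drift $O(\log^2n)\,\Delta^{(0)}$.

*Proof.* Run epoch $q$ with $\varepsilon=1$ and $N=2^{2^q}$. At most $1+\log_2\log_2n$ epochs have $N<n$. By Lemma 3, each multiplies the diameter by at most four, and together they extend the box by $O(\log^2n)\Delta^{(0)}$. The proof of Theorem 1 applies to the remaining epochs. ∎

**Remark 1.** Minimizing a loss on a segment is a two-variable linear program with $O(d)$ constraints, solvable in $O(d)$ operations [16]. A round therefore costs $O(d|\mathcal N_i|)$ arithmetic operations. The signaling moves can be arbitrarily short, which is why we assume exact arithmetic. If a message may carry one number besides the state, these moves are unnecessary.

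**Remark 2.** Corollary 1 of [1] also asserts exact consensus, but its hypotheses exclude every Byzantine-to-honest link. In the notation of [1], with $h=|\mathcal H|$, we have $1-\rho_0\le\alpha\mu_2\le\alpha h/(h-1)$ and $C_1\ge2Mh\sqrt{d^{\mathcal H}_{\min}}$. Since $d^{\mathcal H}_{\min}\le h-1$, its stability condition forces $1/(\eta d^{\mathcal H}_{\min})>2M$. The required separation then exceeds the distance between any two vectors of norm at most $M$.

## V. Performance Limits

This section examines the drift and then the graph condition. In Section V-A, all budgets equal $f\ge1$, and

$$r\ge2f+1,\qquad s=\lfloor(r-1)/f\rfloor\ge2.$$

### A. Unavoidable Drift

We use the familiar fact that a Byzantine node may run the protocol correctly from a false input [7], [8]. The task is to build a robust graph with $d$ possible honest sets, such that each node belongs to few of them.

**Theorem 2.** Let $d>2s$. There are an $r$-robust undirected graph and initial states with the following property. Suppose an extended scalar-weight rule reaches consensus on this graph when no node is faulty. Then it has an execution satisfying Assumption 1, with $\Delta^{(0)}=1$, whose drift is at least $1-2s/d$.

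*Proof.* For each $I\subseteq[d]$ with $1\le|I|\le2s$, take a clique $C_I$ whose nodes start at $\mathbf 1_I$. Join the cliques in two ways:

- Whenever $I\subset J$ and $|J|=|I|+1\le2s$, choose $r$ *receivers* in $C_I$. Join each to $r$ *senders* in $C_J$.
- Whenever $|I|\ge2$, choose $r$ further receivers in $C_I$. Join each to $f$ senders in every clique $C_{I\setminus\{k\}}$ with $k\in I$.

Each clique has at least $2r$ nodes, and enough that all chosen nodes are distinct. In particular, a sender has exactly one neighbor outside its clique.

We first verify robustness. Let $S$ be a nonempty set whose members all have fewer than $r$ neighbors outside $S$. If $S$ meets $C_I$, it omits fewer than $r$ nodes of $C_I$. It therefore contains a receiver from each group of $r$ in $C_I$.

Receivers of the first kind force $S$ to meet $C_J$ for every $J\supseteq I$ with $|J|\le2s$. If $|I|>s$, a receiver of the second kind has $|I|f\ge r$ external neighbors, so $S$ meets some $C_{I\setminus\{k\}}$. By repetition, $S$ meets a clique $C_I$ with $|I|\le s$.

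A second such set $S'$ meets some $C_{I'}$ with $|I'|\le s$. Both sets then meet $C_{I\cup I'}$, and each omits fewer than half of its nodes. They intersect, so the graph is $r$-robust.

Now run the rule without faults. All states stay in the convex hull of the vectors $\mathbf 1_I$, so their coordinate sums are at most $2s$. Fix one node. For some $k$, its $k$-th coordinate is at most $2s/d$ at infinitely many times. Consensus gives

$$\liminf_{t\to\infty}\,(x_i^{(t)})_k\le2s/d\quad\text{for every node }i.$$

Let $\mathcal H=\bigcup_{I\ni k}C_I$. Let all other nodes be Byzantine and behave exactly as in this run. The honest nodes then also behave as in this run.

A sender in $\mathcal H$ has at most one Byzantine neighbor. A receiver of the second kind has exactly $f$, namely those in $C_{I\setminus\{k\}}$. The other honest nodes have none, so Assumption 1 holds. The honest inputs have diameter one, and all have $k$-th coordinate one. The drift is therefore at least $1-2s/d$. ∎

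This attack also satisfies the three assumptions of [1]: local honest majorities, a connected honest subgraph and bounded messages. Letting $d\to\infty$ and using Theorem 1 gives the following.

**Corollary 2.** Fix $f\ge1$ and $r\ge2f+1$. Consider the constants $C$ such that, for every $d$ and $N$, some scalar-weight rule guarantees consensus with drift at most $C\Delta^{(0)}$ on all $r$-robust graphs with at most $N$ nodes, under Assumption 1. Their infimum is exactly $1$.

Coordinate-wise trimming never leaves $X^{(0)}$, so this drift is a cost of scalar weights. For extended rules, Theorem 2 is nearly exact for every $r$ and $d$.

**Proposition 1.** Let $p=\min\{d,2s-2\}$ and $\varepsilon\in(0,1]$. On $r$-robust graphs with $n\le N$, under Assumption 1, an extended scalar-weight rule reaches consensus with drift at most $(1-p/d+\varepsilon)\Delta^{(0)}$.

*Proof.* We first show by induction that any family of at most $2s-2$ closed sets has a common node. Split the family into two groups of at most $s-1$ sets, each with nonempty intersection. A member of either intersection has at most $(s-1)f+f<r$ neighbors outside it. By robustness, the two intersections meet.

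Write $\Delta=\Delta^{(0)}$ and $X=X^{(0)}$. Take $\kappa=\min\{\varepsilon/12,1/(3d)\}$, and define $\delta$ and $K$ from $\kappa$ as in (2). Numbers are now sent as auxiliary messages.

In each coordinate, run one pass of Agree. Then run Agree on each of the two resulting endpoints $l_i,u_i$. By Lemma 1, node $i$ obtains a box $Q_i$ with

$$\prod_k[\bar l_k,\bar u_k]\subseteq Q_i\subseteq X.$$

Corresponding endpoints of these boxes differ by at most $\delta\Delta$.

A *pattern* is a choice of $p$ coordinates, with the upper or the lower face in each. For a given pattern, let $v_i(x)\ge0$ be the largest amount by which $x$ lies beyond a chosen face of $Q_i$. For every pattern in turn, the nodes return to their inputs and run Pull with the loss

$$\max\{\operatorname{dist}(x,Q_i),\ v_i(x)/\kappa\}.$$

Lemma 1(a) supplies a closed set for each chosen face. The input of a common node of these sets has $v_i=0$, and hence loss at most $\Delta$. The losses of different nodes differ by at most $\delta\Delta/\kappa$. As in Lemma 4, each honest node ends with a vector of loss at most $\Delta+N\delta\Delta/\kappa\le(1+\kappa)\Delta$. It stores that vector.

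Let $\|w\|_1=1$. Choose the pattern given by the $p$ largest $|(w)_k|$ and their signs. The remaining entries of $w$ have total magnitude at most $1-p/d$. The stored vector $y$ therefore satisfies

$$w^\top y-\max_{q\in Q_i}w^\top q\le(1+\kappa)(\kappa+1-p/d)\Delta\le R,$$

where $R=(1-p/d+3\kappa)\Delta\le\Delta$. This holds for every such $w$. By the separating hyperplane theorem, the convex hull of the stored vectors comes within $R$ of $Q_i$. Node $i$ moves to a point of that hull nearest to $Q_i$.

Now set $\rho_i\leftarrow\mathrm{Agree}(\operatorname{dist}(x_i,Q_i))$ and run lines 3–5 with $\operatorname{dist}(x,Q_i)$ in place of $\|x-c_i\|$. These functions are convex and 1-Lipschitz, dominate $\operatorname{dist}(x,X)$, and differ by at most $\delta\Delta$. Also $\rho_i\le R$. The proofs of Lemmas 3 and 4 thus apply with $b_k=R+4\kappa\Delta+(k+1)\xi$.

The states end within $R+5\kappa\Delta$ of $X$, with diameter at most $2\kappa\Delta$. Continuing with Theorem 1 adds at most $4\kappa\Delta$. The drift is at most $(1-p/d+12\kappa)\Delta$. ∎

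This rule may take exponentially many rounds in $d$. Its purpose is to show that Theorem 2 cannot be improved by more than $2/d$.

### B. Necessity of the Graph Condition

Call a deterministic rule *local* if it exchanges only states and each node knows nothing about the network beyond its own degree, its budget and $N$. The rule need not use scalar weights. It *preserves unanimity* if no honest node moves whenever Assumption 1 holds and all honest inputs coincide. Algorithm 1 is local, and it preserves unanimity by Lemma 3. The next argument is the standard one from [3], [4].

**Proposition 2.** Suppose Assumption 1 holds and there are two disjoint closed sets. Then no local rule that preserves unanimity guarantees consensus.

*Proof.* Give the two sets distinct inputs $v_1$ and $v_2$. Byzantine nodes always send $v_b$ to members of set $b$. Until a member of set $b$ moves, each member $i$ receives $v_b$ from all neighbors outside a fixed group of at most $f_i$.

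The center of a star has the same view when that group is Byzantine and all other nodes start at $v_b$. So node $i$ does not move. By induction, neither set ever moves. ∎

The assumption of [1] corresponds to the budgets $f_i=\lceil|\mathcal N_i|/2\rceil-1$. No undirected graph can afford these budgets once every honest node has a few Byzantine neighbors.

**Corollary 3.** Suppose a local rule preserves unanimity whenever every honest node has a strict honest majority. It fails to guarantee consensus on every undirected network in which each honest node has such a majority and at least three Byzantine neighbors.

*Proof.* We use the following theorem of Stiebitz [17]. Let $a_i,b_i$ be nonnegative integers, and suppose each node $i$ of a graph has degree at least $a_i+b_i+1$. Then the nodes split into two nonempty parts such that node $i$ has at least $a_i$ neighbors in its own part if it is in the first, and at least $b_i$ if it is in the second.

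Apply this to the honest subgraph, with degrees $h_i$ and $a_i=b_i=\lfloor(h_i-1)/2\rfloor$. The number of honest neighbors of $i$ in the other part is at most

$$\lfloor h_i/2\rfloor+1=\lceil(h_i+3)/2\rceil-1\le\lceil|\mathcal N_i|/2\rceil-1.$$

Both parts are closed for the majority budgets, and Proposition 2 applies. ∎

## VI. Conclusion

With fault budgets, a size bound and exact arithmetic, history-dependent scalar weights achieve vector consensus on undirected networks under the same graph condition as scalar trimming. The cost is a drift of about one initial diameter. In the worst case, robustness of order $df$ is needed to reduce it by a constant factor.

The weights constructed here steer the states and are not estimates of trustworthiness. Three questions remain open: whether Theorem 1 survives noisy state measurements without auxiliary messages, whether it holds with a fixed self-weight, and whether rules of the form (1) can attain the bound of Proposition 1.

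## References

[1] R. Huang, C. Liu, and Y. Shi, "Reputation-based Byzantine-resilient vector consensus without prespecified fault bounds," arXiv:2605.11357, 2026.

[2] D. Dolev, N. A. Lynch, S. S. Pinter, E. W. Stark, and W. E. Weihl, "Reaching approximate agreement in the presence of faults," *J. ACM*, vol. 33, pp. 499–516, 1986.

[3] H. J. LeBlanc, H. Zhang, X. Koutsoukos, and S. Sundaram, "Resilient asymptotic consensus in robust networks," *IEEE J. Sel. Areas Commun.*, vol. 31, pp. 766–781, 2013.

[4] N. H. Vaidya, L. Tseng, and G. Liang, "Iterative approximate Byzantine consensus in arbitrary directed graphs," in *Proc. PODC*, 2012.

[5] H. Zhang and S. Sundaram, "A simple median-based resilient consensus algorithm," in *Proc. Allerton Conf.*, 2012.

[6] L. Tseng and N. H. Vaidya, "Parameter-independent iterative approximate Byzantine consensus," arXiv:1208.4867, 2012.

[7] H. Mendes and M. Herlihy, "Multidimensional approximate agreement in Byzantine asynchronous systems," in *Proc. STOC*, 2013.

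[8] N. H. Vaidya and V. K. Garg, "Byzantine vector consensus in complete graphs," in *Proc. PODC*, 2013.

[9] N. H. Vaidya, "Iterative Byzantine vector consensus in incomplete graphs," arXiv:1307.2483, 2013.

[10] J. Yan, X. Li, Y. Mo, and C. Wen, "Resilient multi-dimensional consensus in adversarial environment," arXiv:2001.00937, 2020.

[11] K. Kuwaranancharoen, L. Xin, and S. Sundaram, "Scalable distributed optimization of multi-dimensional functions despite Byzantine adversaries," *IEEE Trans. Signal Inf. Process. Netw.*, 2024.

[12] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "Unified breakdown analysis for Byzantine robust gossip," in *Proc. ICML*, 2025.

[13] T. Milentijević and S. Schmid, "Fast multidimensional approximate agreement with optimal resilience using ball validity," arXiv:2609.07599, 2026.

[14] B. Charron-Bost, M. Függer, and T. Nowak, "Fast, robust, quantizable approximate consensus," in *Proc. ICALP*, 2016.

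[15] Y. Dieudonné, S. Dolev, F. Petit, and M. Segal, "Deaf, dumb, and chatting asynchronous robots," in *Proc. OPODIS*, 2009.

[16] N. Megiddo, "Linear-time algorithms for linear programming in $\mathbb R^3$ and related problems," *SIAM J. Comput.*, vol. 12, pp. 759–776, 1983.

[17] M. Stiebitz, "Decomposing graphs under degree constraints," *J. Graph Theory*, vol. 23, pp. 321–324, 1996.
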